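# How Many Models Must a Reinforcement Learner Run? Limits of Screening State Representations on Past Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner that is offered infinitely many state representations can run only a few of them. The IBLB algorithm admits about $\log^2T$ models in $T$ steps and pays an additive term $2^{\sqrt j}$ when the Markov model has index $j$. Its authors suggest using past data to decide which models to admit. We study how much this can help. The agent may test every model on the whole past for free, but sees the present only through a working set of at most $m$ models, into which it loads at most $M\ge m$ models in total.

For two-state models we prove a regret lower bound of order $T/\sqrt{mM\log(2mM)}$. It holds once the pool of models is a large enough multiple of $M$ and $T\gtrsim mM\log(2mM)$. Consequently, on IBLB's schedule, every admission rule leaves an additive term $2^{\Omega(\sqrt j)}$. Given the horizon and a bound on the diameter, we match the lower bound up to factors polylogarithmic in $T$ and the pool size, provided $m$ is at least polylogarithmic and $mM\le\sqrt T$. For $S\ge3$ states, $2S-2$ actions, and large enough pool and horizon, the product $mM$ needed for per-step regret $\epsilon$ lies between $\epsilon^{-(S-1)}$ and $\epsilon^{-S}$, up to such factors.

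## 1 Introduction

**Motivation.** Suppose an agent is given models $\phi_1,\phi_2,\dots$ that map histories to states, and one of them turns the environment into a Markov decision process (MDP). The IBLB algorithm of Nguyen, Maillard, Ryabko and Ortner [NMRO13] uses $k^2$ models in an episode of length $2^k$. Its regret against a Markov model $\phi_j$ is $\tilde O(T^{2/3})$ plus $2^{K_0}$, where $K_0\approx\sqrt j$ is the episode in which $\phi_j$ is admitted.

That paper asks for tight bounds on $K_0$ in terms of the underlying MDP. It proposes ranking the models by criteria that use the history, such as those of [Hut09]. The proposal is attractive because testing a model on recorded data costs no regret.

We show that it meets an obstacle. An agent's actions reveal which models it relies on, and a non-Markov model can look perfect until it is relied on. What the agent can achieve depends on how long it can conceal its choice.

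**Contributions.** We consider agents that have unlimited access to the past, see the present through at most $m$ models, and load at most $M$ models in total.

1. We prove a lower bound for all such agents, including randomized ones (Theorem 1). With two states, two actions, diameter 2 and a pool of $O(M)$ models, the regret over a long enough horizon is $\tilde\Omega(T/\sqrt{mM})$.
2. We deduce that, on IBLB's schedule, $K_0$ is of order $\sqrt j$ in the worst case for every admission rule, even on MDPs of constant size and diameter (Corollary 2).
3. We give an algorithm that matches the two-state bound up to polylogarithmic factors, for $m$ at least polylogarithmic and $mM\le\sqrt T$ (Theorem 2 and Corollary 1). It needs the horizon and a bound on the diameter. For $S\ge3$ our exponents are $S-1$ and $S$, and we do not close this gap.

**Related work.** Selection among state representations was introduced in [MMR11]. For finite model sets, regret of order $\sqrt T$ is obtained in [MNOR13, OMR14, OPF+19] by algorithms that admit every model. Lower bounds are known for a single MDP [JOA10, ZZC26] and for favouring some arms of a bandit [Lat15]. We know of no earlier bound for agents that screen all models but run only some.

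The closest result in spirit is the memory–regret trade-off for experts against an adaptive adversary [PR23]. There the learner cannot remember the past. Here it remembers everything, and the environment must keep one model exactly Markov without giving it away.

Our lower bound uses the bias distribution and score of Tardos's fingerprinting code [Tar08]. We apply them interactively, as in [HU14, SU15], with Page's restarting statistic [Pag54]. The upper bound uses the fact that differential privacy keeps a sample representative under adaptive queries [DFH+15, BNS+16]. Private voting with a stability test appears in [BTT18], and privacy protects an algorithm's internal randomness in [HKM+20]. We also use partition refinement for MDPs [GDG03] and tests on the joint states of two models, in the spirit of [XJ21].

## 2 Preliminaries

**Agent-environment setup.** At time $t$ the history is $h_t=o_1a_1r_1\dots o_t$. The agent picks one of $A$ actions $a_t$. The environment then draws $r_t\in[0,1]$ and $o_{t+1}$ from a law that depends on $(h_t,a_t)$.

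**State representation functions (models).** A model $\phi$ maps histories into a set $\mathcal S$ of $S\ge2$ states. It is *Markov* if the law of $(r_t,\phi(h_{t+1}))$ given $(h_t,a_t)$ depends only on $(\phi(h_t),a_t)$. It then defines an MDP on a subset of $\mathcal S$, with mean rewards $r(s,a)$ and transition probabilities $p(\cdot|s,a)$.

The diameter of this MDP is the largest, over pairs of states, of the least expected time to travel from one to the other. If the diameter is at most $D$, the optimal average reward $\rho^\star$ satisfies

$$\rho^\star+V^\star(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)V^\star(s')\Big\}\tag{1}$$

for some $V^\star$ with values in $[0,D]$ [BT09].

### 2.1 Problem description

Let $\Phi=\{\phi_1,\phi_2,\dots\}$, and suppose the *pool* $\phi_1,\dots,\phi_N$ contains a Markov model. The regret against that model is $\Delta(T)=T\rho^\star-\sum_{t\le T}r_t$.

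For $m\le M$, an **$(m,M)$-agent** is a possibly randomized strategy that proceeds as follows at each time $t$.

1. It receives the *record*: all observations, actions and rewards with time index less than $t$. It can therefore compute the past states of every model.
2. It chooses a *working set* of at most $m$ models.
3. It sees $\phi(h_t)$ for the models in the working set, and chooses $a_t$.

Each entry of a model into the working set is a *load*, and at most $M$ loads are allowed. Memory and computation are unrestricted.

During its first $k$ episodes, IBLB is a $(k^2,k^2)$-agent. This remains true if its new models are chosen by an arbitrary randomized function of the record.

## 3 Algorithms

### 3.1 The noisy threshold test

A randomized function of an $n$-tuple is *$(\mu,\nu)$-private* if changing one entry turns an output event of probability $q$ into one of probability at most $e^\mu q+\nu$. Further processing of the output preserves this property.

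The *noisy threshold test* has a threshold $z$ and a scale $\sigma$. It receives statistics $q_1,q_2,\dots$ of the tuple and raises an *alarm* when $q_t+\zeta_t\ge z+\zeta$. Here $\zeta_t$ is fresh Laplace noise of scale $4\sigma$. The noise $\zeta$ is Laplace of scale $2\sigma$, and is drawn at the start and after each alarm.

**Fact 1** ([DR14, Theorems 3.23 and 3.20]). Suppose the statistics are chosen adaptively, and each changes by at most 1 when one entry changes. Then the test's answers up to its $b$-th alarm are $(\mu,\nu)$-private for every $\nu\in(0,1)$, with
$$\mu=\sigma^{-1}\sqrt{2b\ln(1/\nu)}+b\sigma^{-1}(e^{1/\sigma}-1).$$

**Fact 2** ([BNS+16, Theorem 7.2 of the full version]). Let $0<\mu<1/3$, $0<\nu<\mu/4$ and $n\ge\mu^{-2}\log(4\mu/\nu)$. Suppose a $(\mu,\nu)$-private function of $n$ i.i.d. entries outputs a set. Then, except with probability $\nu/\mu$, the fraction of entries in that set is within $18\mu$ of the set's probability.

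### 3.2 The Hidden Committee algorithm

The algorithm follows the majority of a small random committee of models. It explores when the committee is divided, and replaces the committee before its actions have revealed the members.

**Notation.** Fix an accuracy $\epsilon\in(0,1]$ and a confidence $\delta\in(0,1)$. Put $L=\ln(2NT/\delta)$ and

$$\Lambda=C_0L,\qquad C_1=(22S+1)^S,\qquad H=\lceil C_2\Lambda\epsilon^{-S}\rceil,\qquad T_0=\lceil C_3H/\epsilon\rceil,$$

$$\bar m=\Big\lfloor\frac m{2\Lambda}\Big\rfloor,\qquad \sigma=\frac{\bar m}{120\Lambda},\qquad b=\Big\lfloor\frac{c_0\bar m^2}{\Lambda^3}\Big\rfloor.$$

Here $c_0$ is a small absolute constant. The constants $C_0,C_2,C_3$, and $C_4$ below, are chosen large enough in that order, depending only on $S,A,D$.

An *expert* is a pair $e=(i,g)$ with $i\le N$ and $g:\mathcal S\to\mathcal S$. Its *label* at time $t$ is $e_t=g(\phi_i(h_t))$.

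Each step has a *depth* $d_t\in\{0,\dots,S-1\}$, which is fixed before the action. The action is uniformly random whenever $d_t\ge1$.

**Tests.** A *cell* of an expert $e$ in a time interval $I$ is a set
$$J=\{t\in I:\ d_t\ge k,\ e_t=u,\ e'_t=v,\ a_t=a\},$$
where $e'$ is any expert and $k,u,v,a$ are arbitrary. Let $\widehat{\mathcal M}=(\hat r,\hat p)$ be an MDP whose state set $U\subseteq\mathcal S$ contains the labels of $e$. We say that $e$ *passes for $\widehat{\mathcal M}$ at tolerance $\beta$ on $I$* if, for all its cells and all $X\subseteq U$,

$$\Big|\sum_{t\in J}\big(r_t-\hat r(u,a)\big)\Big|,\quad \Big|\sum_{t\in J}\big(\mathbb I\{e_{t+1}\in X\}-\hat p(X|u,a)\big)\Big|\quad\le\quad\beta|J|+\Lambda/\epsilon.\tag{2}$$

**Separation.** For a partition $P$ of $U$, let $d_P(u,u')$ be the largest of the numbers
$$|\hat r(u,a)-\hat r(u',a)|\quad\text{and}\quad|\hat p(X|u,a)-\hat p(X|u',a)|,$$
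over all actions $a$ and all unions $X$ of blocks of $P$.

The MDP is *$\gamma$-separated* if it has partitions $P_0,\dots,P_{S-1}$ such that $P_0=\{U\}$, $P_{S-1}$ consists of singletons, and $d_{P_k}(u,u')\ge\gamma$ whenever $u,u'$ lie in different blocks of $P_{k+1}$.

**Algorithm 1 (Hidden Committee)**

1. *Exploration phase.* Take $T_0$ steps of depth $S-1$.
2. *Planning.* Call $(\tau,\widehat{\mathcal M},\hat\rho,\hat V,\hat\pi)$ admissible if:
   - $\tau\in[\epsilon,C_1\epsilon]$ and $\widehat{\mathcal M}$ is $22\tau$-separated;
   - some expert passes for $\widehat{\mathcal M}$ at tolerance $2\tau$ on the exploration phase;
   - $\hat V:U\to[0,D]$, and for all $u\in U$,
   $$\hat\rho+\hat V(u)\le\hat r(u,\hat\pi(u))+\sum_{u'}\hat p(u'|u,\hat\pi(u))\hat V(u').\tag{3}$$

   Choose an admissible tuple whose $\hat\rho$ is within $\epsilon$ of the supremum. Let the *population* consist of all experts whose map takes values in $U$.
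3. *Stages.* Repeat the following until time $T$.
   - At the start of the stage and after every $b$ alarms, draw a *committee* of $\bar m$ independent uniform members of the population. Make their models the working set, and start a noisy threshold test with threshold $\bar m/4$ and scale $\sigma$.
   - At each step, let $\hat u_t$ be the committee's most common label. Give the test the number of members with another label. Also toss a coin that shows heads with probability $\epsilon$.
   - On an alarm or heads, set $d_t=S-1$. Otherwise set $d_t=\max\{d_{t-1}-1,0\}$, reading $d_{t-1}$ as 0 at the start of a stage. If $d_t=0$, play $\hat\pi(\hat u_t)$.
   - End the stage after $21H$ alarms, or when the sum of $\hat\rho-C_4\epsilon-r_t$ over the stage exceeds $C_4H/\epsilon$.
   - Remove from the population every expert that does not pass for $\widehat{\mathcal M}$ at tolerance $5\tau$ on this stage.

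One idle step follows the exploration phase and each stage, so that the record contains all the labels used in (2). If planning fails, the population becomes empty, or the loads run out, the agent acts arbitrarily and loads nothing further.

## 4 Performance bounds

Our main result is the following lower bound.

**Theorem 1.** *For every $S\ge2$ there are constants $c,C>0$ and a sequence $\Phi$ of $S$-state models, with $A=2S-2$ actions, for which the following holds. Let $1\le m\le M$, $K=mM\ln(2mM)$ and $T\ge CK$. Let $N\ge CM$ if $S=2$, and $N\ge CK$ if $S\ge3$. Then for every $(m,M)$-agent there is an environment in which some $\phi_i$ with $i\le N$ is Markov with diameter at most 2, and*

$$\mathbb E\,\Delta(T)\ \ge\ c\,T\,K^{-1/\max\{2,\,S-1\}}.$$

*With probability at least $0.95$, the agent does not load $\phi_i$ by time $T$. If $S=2$, then $\phi_i$ is the only Markov model in $\Phi$.*

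**Theorem 2.** *For all $S,A,D$ there is a constant $C$ for which the following holds. Let $L=\ln(2NT/\delta)$ and $\epsilon\in(0,1]$, and suppose*
$$M\ge m\ge CL^{5/2},\qquad mM\ge CL^6\epsilon^{-S}.$$
*Then Algorithm 1, given these parameters, is an $(m,M)$-agent. If the pool consists of $N$ models with $S$ states, one of which is Markov with diameter at most $D$, then with probability at least $1-\delta$,*

$$\Delta(T)\le C\epsilon T+CL^2\epsilon^{-(S+1)}.$$

**Corollary 1.** *Let $S=A=D=2$ and $L=\ln(2NT^2)$. For a suitable constant $C$, suppose $CL^{5/2}\le m\le M\le N/C$ and $mM\le\sqrt T$. Then the minimax expected regret of $(m,M)$-agents is $T/\sqrt{mM}$, up to factors polynomial in $L$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, use Theorem 2 with $\delta=1/T$ and $\epsilon^2=CL^6/(mM)$. The condition $mM\le\sqrt T$ makes the term $\epsilon T$ dominant. If $\epsilon>1$, the bound is trivial. □

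**Remark.** An agent that admits all $N$ models can achieve regret $\tilde O(\sqrt{NT})$ [MNOR13]. An agent that admits a small constant fraction of them suffers $\tilde\Omega(T/N)$, however it chooses that fraction.

**Model generation.** In [NMRO13] the models may come from a source that yields a Markov model with probability at least $\alpha$. The uniform distribution on the pool is such a source, with $\alpha=1/N$. So the two-state lower bound applies when $\alpha\le1/(CM)$, even if the agent draws and screens arbitrarily many models.

Conversely, $N=\lceil\alpha^{-1}\ln(1/\delta)\rceil$ draws contain a Markov model with probability at least $1-\delta$. For sources that respect the bounds $S$ and $D$, Theorem 2 therefore depends only polylogarithmically on $1/\alpha$.

**Model ordering.** We return to the question about $K_0$.

**Corollary 2.** *Take the two-state set $\Phi$ of Theorem 1, and let IBLB choose its new models by any randomized rule based on the record. For every large $k$ there is an environment whose only Markov model has diameter 2 and index $j\le Ck^2$, such that $K_0>k$ with probability at least $0.95$. At the end $T$ of episode $k$,*
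$$\mathbb E\,\Delta(T)\ge\frac{cT}{k^2\sqrt{\ln k}}.$$

*Proof.* Apply Theorem 1 with $m=M=k^2$ and $T=2^{k+1}-2$. □

Suppose such a variant of IBLB has expected regret $O(T^\gamma)+F(j)$ on these environments, with $\gamma<1$ and $F$ nondecreasing. Then Corollary 2 forces $F(j)\ge2^{\Omega(\sqrt j)}$.

## 5 Proof of Theorem 1

**Overview.** Most of the time, all models in the pool show the true state. On rare *challenge* rounds they show random bits. The environment correlates these bits with the actions, and silences the non-Markov models that the agent follows. About $K$ challenges suffice for this. We choose the rewards so that $K$ challenges do not identify the Markov model.

An observation is a sequence of states, and $\phi_i$ reads its $i$-th entry. The environment maintains states $x_1,\dots,x_N$. Entry $i$ equals $x_i$, unless $i>N$ or $i$ has been *muted*, in which case it equals state 0. Set

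$$\kappa=\frac1{50S},\qquad B=C'K,\qquad \eta=\frac BT,\qquad\lambda=\frac\kappa m,\qquad w=\frac{1+B}\kappa .$$

Choose $C'=C'(S)$ so large that $B\ge2\kappa^{-2}mM\ln(2w)$ and $B\ge 2^S$. For large $C$, the hypotheses give $\eta\le\kappa$ and $M/N\le\kappa$. When $S\ge3$ they also give $N\ge B/\kappa^2$.

### 5.1 Tracing the working set

Some rounds are *signal rounds*. Whether a round is one is settled before its bits are drawn. A signal round has one of two types.

- With probability $1-\eta$ it is *ordinary*: all $x_i$ equal one fair bit $y$.
- With probability $\eta$ it is a *challenge*. Draw $\theta$ uniformly from $[\theta_0,\pi/2-\theta_0]$, where $\sin^2\theta_0=\lambda$. Put $q=\sin^2\theta$, and draw the $x_i$ independently from Bernoulli$(q)$.

By symmetry, each $x_i$ is a fair bit. Actions 0 and 1 are called *guesses*. Put $f=-1$ for guess 0, $f=1$ for guess 1, and $f=0$ for any other action.

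Each $i\le N$ has a score $W_i$, initially 1. After a challenge, every unmuted $i$ is updated by

$$W_i\leftarrow\max\{1,\ W_i(1+\lambda fY_i)\},\qquad Y_i=\frac{x_i-q}{\sqrt{q(1-q)}}.$$

Index $i$ is muted for good once $W_i\ge w$. Since $|\lambda Y_i|\le\sqrt\lambda\le1/2$, all scores stay in $[1,2w]$.

Let $\mathbb P_0$ be the law of the interaction with a reference environment that follows these rules. Its rewards are specified below. Let $\Gamma_0$ be the sum of $f\cdot(2y-1)$ over the ordinary rounds.

**Lemma 1.** *Under $\mathbb P_0$:*

*(a) each $i$ is muted before it is ever loaded with probability at most $\kappa$;*

*(b) $\mathbb E_0\Gamma_0\le5\kappa T$.*

*Proof.* (a) While $i$ is outside the working set, $f$ is independent of $x_i$ given $q$ and the past. So $1+\lambda fY_i$ has conditional mean 1, and a challenge raises $W_i$ by at most 1 in conditional expectation. The score, stopped when $i$ is first loaded, thus has expectation at most $1+B$ at time $T$. Markov's inequality gives the claim.

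(b) Consider a signal round. Condition on the agent's random seed and on everything that precedes the draw of the round's type. Let $Q$ be the set of unmuted indices $i\le N$ in the working set. Then $f$ is a function of $(x_i)_{i\in Q}$, and it is the same function for both types of round.

Let $F(q)$ be its mean under independent Bernoulli$(q)$ bits, and put $g=(F(1)-F(0))/2$. The round contributes $(1-\eta)g$ to $\Gamma_0$ in conditional expectation.

Differentiating the product measure gives
$$\mathbb E\Big[f\sum_{i\in Q}Y_i\ \Big|\ \theta\Big]=\sqrt{q(1-q)}\,F'(q)=\frac12\frac{d}{d\theta}F(\sin^2\theta).$$
Both $|F(\lambda)-F(0)|$ and $|F(1-\lambda)-F(1)|$ are at most $2m\lambda=2\kappa$. With $Z=\pi-4\theta_0\in(0,4)$, the average over $\theta$ is therefore
$$\frac{F(1-\lambda)-F(\lambda)}Z\ \ge\ \frac{2g-4\kappa}Z.$$

We have $\mathbb EY_i^2=1$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. So a challenge increases $\sum_{i\in Q}\ln W_i$ in expectation by at least
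$$\frac{\lambda(2g-4\kappa)}Z-m\lambda^2\ \ge\ \frac{2\lambda}Z(g-4\kappa).$$

During one stay of a model in the working set, the net increase of its $\ln W_i$ is at most $\ln(2w)$. There are at most $M$ stays. Summing over the signal rounds gives
$$\frac{2\eta\lambda}{Z}\,\mathbb E_0\sum_t(g_t-4\kappa)\le M\ln(2w).$$
Hence
$$\mathbb E_0\sum_tg_t\le4\kappa T+\frac{2mM\ln(2w)}{\kappa B}\,T\le5\kappa T.\qquad\square$$

### 5.2 Hiding the Markov model

For each $i\le N$ we shall define rewards governed by $x_i$. Let $\mathbb P_i'$ be the law obtained by using these rewards in the reference environment. Let $\mathbb P_i$ be the same, except that entry $i$ of the observation always equals $x_i$. All three laws include the environment's hidden variables and the agent's seed.

**Lemma 2.** *Suppose*
$$\frac1N\sum_{i\le N}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i')\le2\kappa^2.\tag{4}$$
*Then some $i$ satisfies $\mathbb P_i(\phi_i\text{ is loaded})\le5\kappa$ and $\mathbb E_i\Gamma_0\le15\kappa T$.*

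*Proof.* The laws $\mathbb P_i$ and $\mathbb P_i'$ agree until $W_i$ reaches $w$. In total variation this gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\mathbb P_0(i\text{ is muted})+2\,\mathrm{TV}(\mathbb P_0,\mathbb P_i').$$

Now average over $i$. The mean of $\mathbb P_0(\phi_i\text{ is loaded})$ is at most $M/N\le\kappa$. By Lemma 1(a), the mean of $\mathbb P_0(i\text{ is muted})$ is at most $2\kappa$. By Pinsker's and Jensen's inequalities, the mean of $\mathrm{TV}(\mathbb P_0,\mathbb P_i')$ is at most $\kappa$. So some $i$ satisfies
$$\mathbb P_0(\phi_i\text{ is loaded})+\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le5\kappa.$$
Both claims follow, the second from Lemma 1(b) and $|\Gamma_0|\le T$. □

Since $5\kappa\le0.05$, it remains to verify (4) and to bound the regret. Under $\mathbb P_i$, let $\Gamma$ be the number of right guesses of $x_i$ minus the number of wrong ones, counted over the steps with $x_i\in\{0,1\}$.

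### 5.3 Two states

Every round is a signal round, and the only actions are the two guesses. Put $\epsilon=\kappa/\sqrt{2B}$. Rewards are Bernoulli.

- Under $\mathbb P_i$ their mean is $1/2+\epsilon f\cdot(2x_i-1)$.
- Under $\mathbb P_0$ their mean is $1/2+\epsilon f\cdot(2y-1)$ in ordinary rounds, and $1/2$ in challenges.

Under $\mathbb P_i$, the model $\phi_i$ is Markov with diameter 2 and $\rho^\star=1/2+\epsilon$. No other model is Markov, because its state does not determine $x_i$, and hence does not determine the mean reward.

The conditional laws under $\mathbb P_0$ and $\mathbb P_i'$ differ only in the rewards of challenges. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i')\le4\epsilon^2B=2\kappa^2$, which is (4).

For the index from Lemma 2, we get $\mathbb E_i\Gamma\le15\kappa T+B\le T/2$. Therefore
$$\mathbb E_i\Delta(T)=\epsilon(T-\mathbb E_i\Gamma)\ge\epsilon T/2.$$

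### 5.4 More than two states

Put $\ell=S-2$ and $\epsilon=(\kappa^2/B)^{1/(S-1)}$. Then $\epsilon\le1/2$ and $N\ge\epsilon^{-\ell}$.

**The MDP.** It has *ground states* $0,1$ and *levels* $z_1,\dots,z_\ell$. The actions are the two guesses, together with $\mathrm{hold}_k$ and $\mathrm{jump}_k$ for $1\le k\le\ell$. To *fall* means to move to a uniformly random ground state.

- A right guess in a ground state leads to $z_1$ with probability $\epsilon$, and otherwise to a fall.
- Under $\mathrm{hold}_k$, state $z_k$ *moves on* with probability $\epsilon$, and otherwise stays. Moving on leads to $z_{k+1}$ if $k<\ell$, and to a fall if $k=\ell$.
- The action $\mathrm{jump}_k$ leads to $z_k$ from every state.
- Every other state–action pair leads to a fall.

Rewards are Bernoulli. Their mean is 0 for jumps, $1/2+\epsilon/4$ for $\mathrm{hold}_\ell$ in $z_\ell$, and $1/2$ otherwise.

The diameter is at most 2. The policy that guesses right and then holds at each level spends a fraction $1/(S-1)$ of its time in $z_\ell$. Hence
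$$\rho^\star\ge\frac12+\frac{\epsilon}{4(S-1)}.\tag{5}$$

**The coupling.** The states $x_1,\dots,x_N$ are copies of this MDP driven by the same actions. The environment keeps a flag, *together* or *apart*. The copies start together on the ground.

The signal rounds are those that begin with the copies together on the ground, and the signal supplies their ground states. A challenge immediately sets the flag to apart. While together, all copies make the same move between the ground and the levels. While apart, they move as follows.

- A jump brings them together at the chosen level.
- After a guess, a fair coin is tossed. On tails, all copies fall and are together. On heads, each copy that was guessed right moves to $z_1$ with probability $2\epsilon$, and the others fall.
- After $\mathrm{hold}_k$, each copy at $z_k$ moves on with probability $\epsilon$. Copies not at $z_k$ fall.

Copies that fall and remain apart receive independent fair bits. When each of $n$ copies must move with probability $q'$, we move a uniformly random subset whose size is $\lfloor q'n\rfloor$ or $\lceil q'n\rceil$, with mean $q'n$.

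Given the entire past, each copy has exactly the transition law of the MDP. Under $\mathbb P_i$ the reward is that of copy $i$, so $\phi_i$ is Markov. Under $\mathbb P_0$ the reward is the common one while the copies are together. While they are apart, its mean is 0 for jumps and $1/2$ otherwise.

**Verification of (4).** Each guess made while apart ends the separation with probability $1/2$. So the expected number of such guesses is at most $2B$, under each of our laws.

While the copies are apart, at most $2N\epsilon^k+2$ of them occupy $z_k$. To see this, note that an action which brings copies to a level also removes its previous occupants. Level $z_1$ receives at most $2\epsilon N+1$ copies. Level $z_{k+1}$ receives at most $\epsilon(2N\epsilon^k+2)+1$.

While apart, copies leave the ground only through a guess. Consider the steps from such a guess to the next guess or jump. The first $\mathrm{hold}_\ell$ among them sends every copy outside $z_\ell$ to the ground. Each copy in $z_\ell$ then undergoes at most $1/\epsilon$ plays of $\mathrm{hold}_\ell$ there, in expectation.

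These plays are the only steps at which $\mathbb P_0$ and $\mathbb P_i'$ differ, and each contributes at most $\epsilon^2/4$ to the divergence. Thus
$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i')\le\frac{\epsilon^2}4\cdot2B\cdot\frac{2\epsilon^\ell+2/N}{\epsilon}\le2B\epsilon^{S-1}=2\kappa^2 .$$

**The regret.** Take $i$ from Lemma 2. Every guess outside an ordinary round that counts towards $\Gamma$ is made while apart. So
$$\mathbb E_i\Gamma\le15\kappa T+2B\le\frac T{2S}.$$

Under $\mathbb P_i$, let $n_0$ be the expected number of right guesses, $n_k$ the expected number of plays of $\mathrm{hold}_k$ in $z_k$, and $J_k$ the expected number of plays of $\mathrm{jump}_k$. Put $J=\sum_kJ_k$.

A level cannot be left more often than it is entered, so $\epsilon n_k\le\epsilon n_{k-1}+J_k$. Hence each of $n_0,\dots,n_\ell$ is at least $\bar n:=n_\ell-J/\epsilon$. The expected number of wrong guesses is $n_0-\mathbb E_i\Gamma$. Counting steps gives
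$$T\ \ge\ 2n_0-\mathbb E_i\Gamma+\sum_{k=1}^\ell n_k\ \ge\ S\bar n-\frac T{2S}.$$

The expected total reward is $T/2+\epsilon n_\ell/4-J/2\le T/2+\epsilon\bar n/4$. With (5), we obtain
$$\mathbb E_i\Delta(T)\ge\frac{\epsilon T}4\Big(\frac1{S-1}-\frac1S-\frac1{2S^2}\Big)\ge\frac{\epsilon T}{8S^2}.\qquad\square$$

## 6 Proof of Theorem 2

**Overview.** Two experts that pass the tests for the same separated MDP rarely disagree on exploratory steps. Privacy ensures that the committee represents the population. It follows that every completed stage removes a constant fraction of the population, while one expert always survives.

### 6.1 Performance guarantee for the Markov model

Let $\phi_{i^\star}$ be the Markov model, with MDP $\mathcal M^\star=(r,p)$ and states $s_t$. Call a map $g$ a *$\beta$-reduction* of $\mathcal M^\star$ to $\widehat{\mathcal M}$ if, for all $s,a,X$,
$$|r(s,a)-\hat r(g(s),a)|\le\beta,\qquad|p(g^{-1}X|s,a)-\hat p(X|g(s),a)|\le\beta .$$

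We may suppose that the $\epsilon$-coin is tossed at every step, whether or not it is used. With probability at least $1-\delta/2$, the following statements hold for all intervals $I\subseteq[1,T]$ and all experts.

- **(E1)** For every MDP $\widehat{\mathcal M}$ and every $\beta$-reduction $g$ to it, the expert $(i^\star,g)$ passes at tolerance $\beta+\epsilon$ on $I$.
- **(E2)** For every cell $J$ with $k\ge1$, the set obtained by dropping the condition $a_t=a$ has at most $2A(|J|+\Lambda)$ elements.
- **(E3)** The interval $I$ contains at most $2\epsilon|I|+\Lambda$ heads. If two experts disagree on at most $x$ steps of $I$ that show heads, then they disagree on at most $2(x+\Lambda)/\epsilon$ steps of $I$.
- **(E4)** The exploration phase visits each state of $\mathcal M^\star$ at least $c_1T_0-\Lambda$ times, where $c_1>0$ depends only on $A,D$.

For (E1), centre the sums in (2) at their true conditional means. Hoeffding's exponential supermartingale bounds each by $\epsilon|J|+\Lambda/\epsilon$, except with probability $2e^{-\Lambda}$. This event does not involve $\widehat{\mathcal M}$.

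For the other statements, consider a sum of indicators whose conditional means add up to $\Sigma$. It lies in $[\Sigma/2-\Lambda,\ 2\Sigma+\Lambda]$, except with probability $2e^{-\Lambda}$. For (E4), also note that uniform actions reach any given state within $\lceil2D\rceil$ steps with probability at least $A^{-\lceil2D\rceil}/2$. A union bound over $O(N^2T^2)$ events completes the argument, for large $C_0$.

We assume (E1)–(E4) from now on. We also assume $T>T_0$, since otherwise the theorem is trivial.

**Lemma 3.** *Let $I$ be the exploration phase or a stage. Let $\tau\ge\epsilon$, and let $\widehat{\mathcal M}$ be $22\tau$-separated. Suppose that, at tolerance $5\tau$ on $I$, expert $e$ passes for $\widehat{\mathcal M}$ and expert $e'$ passes for an MDP $\mathcal M'=(r',p')$. Then there is a map $g$ such that $e_t=g(e'_t)$ on all but $H$ of the steps in $I$ of depth $S-1$. If $\mathcal M'=\widehat{\mathcal M}$, then $g$ can be taken to be the identity.*

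*Proof.* We construct maps $g_k$ from the states of $\mathcal M'$ to the blocks of $P_k$, starting with $g_0\equiv U$. Given $g_k$, let $\mathrm{dist}_k(u,v)$ be the largest of
$$|\hat r(u,a)-r'(v,a)|\quad\text{and}\quad\big|\hat p(X|u,a)-p'(\{v':g_k(v')\subseteq X\}\,|\,v,a)\big|,$$
over actions $a$ and unions $X$ of blocks of $P_k$. Let $u_v$ minimize $\mathrm{dist}_k(\cdot,v)$, and let $g_{k+1}(v)$ be the block of $P_{k+1}$ that contains $u_v$.

If $u\notin g_{k+1}(v)$, then $22\tau\le d_{P_k}(u,u_v)\le2\,\mathrm{dist}_k(u,v)$. So
$$\mathrm{dist}_k(u,v)\ge11\tau.\tag{6}$$
When $\mathcal M'=\widehat{\mathcal M}$, induction gives $\mathrm{dist}_k(v,v)=0$, and hence $v\in g_{k+1}(v)$.

Let $x_k$ count the steps in $I$ with $d_t\ge k$ and $e_t\notin g_k(e_t')$. Thus $x_0=0$. Fix $u\notin g_{k+1}(v)$ and an action $a$ that witnesses (6). Let $J$ be the cell with depth at least $k+1$, labels $u,v$, and action $a$.

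For every $t\in J$ except possibly the last step of $I$, step $t+1$ lies in $I$ and has depth at least $k$. So for any union $X$ of blocks of $P_k$, the indicators of $e_{t+1}\in X$ and of $g_k(e'_{t+1})\subseteq X$ differ at most $x_k+1$ times on $J$. The rewards on $J$ are the same for both experts. Subtracting their two tests therefore gives
$$11\tau|J|\le10\tau|J|+2\Lambda/\epsilon+x_k+1 .$$

Applying (E2) and summing over $u,v$, we obtain
$$x_{k+1}\le2AS^2\Big(\frac{x_k+1+2\Lambda/\epsilon}\epsilon+\Lambda\Big).$$
By induction $x_k=O(\Lambda\epsilon^{-(k+1)})$, so $x_{S-1}\le H$ for large $C_2$. The blocks of $P_{S-1}$ are singletons, so $g_{S-1}$ is the required map. □

**Lemma 4.** *The planning step succeeds, and $\rho^\star-((D+1)C_1+1)\epsilon\le\hat\rho\le1$.*

*Proof.* We first find $\tau\in[\epsilon,C_1\epsilon]$ and a surjective $\tau$-reduction of $\mathcal M^\star$ to a $22\tau$-separated MDP. Start with $\mathcal M^\star$, the identity map, and $\tau=\epsilon$.

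For the current MDP, let $P_0$ be the trivial partition. Let $P_{k+1}$ consist of the connected components of the graph that joins $u,u'$ when $d_{P_k}(u,u')<22\tau$. Refining $P$ can only increase $d_P$, so these partitions are successively finer. Hence $P_S=P_{S-1}$.

If $P_{S-1}$ consists of singletons, the MDP is $22\tau$-separated. Otherwise, each of its blocks has $d_{P_{S-1}}$-diameter at most $22S\tau$. Merge each block into one of its states, which keeps its own rewards and block transition probabilities. The composed map is a $(22S+1)\tau$-reduction to a smaller MDP. Replace $\tau$ by $(22S+1)\tau$ and repeat. There are at most $S-1$ mergers.

Let $g$ be the resulting reduction. By (E1), $(i^\star,g)$ passes at tolerance $2\tau$. Put $\hat V(u)=\max\{V^\star(s):g(s)=u\}$, and let $\hat\pi(u)$ be a maximizing action in (1) at a maximizing state.

Since $V^\star\le\hat V\circ g$, equation (1) gives (3) with $\hat\rho=\rho^\star-(D+1)\tau$. This is an admissible tuple, which proves the lower bound. For any admissible tuple, (3) at a maximizer of $\hat V$ gives $\hat\rho\le1$. □

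**Lemma 5.** *Some expert is never removed from the population.*

*Proof.* Let $e$ be an expert that makes the chosen tuple admissible. By (E1), the expert $(i^\star,\mathrm{id})$ passes for $\mathcal M^\star$ at tolerance $\epsilon$. Lemma 3 gives a map $g$ into $U$ such that $e_t=g(s_t)$ on all but $H$ steps of the exploration phase.

Fix $s$ and $a$. Let $J$ be the cell of that phase with $s_t=s$, $e_t=g(s)$ and $a_t=a$. By (E4) and (E2), for large $C_3$,
$$|J|\ge\frac{c_1T_0-\Lambda-H}{2A}-\Lambda\ge\frac{H+1+2\Lambda/\epsilon}\epsilon .$$
Subtracting the two experts' tests on $J$ gives, for every $X\subseteq U$,
$$|p(g^{-1}X|s,a)-\hat p(X|g(s),a)|\le2\tau+\epsilon+\frac{H+1+2\Lambda/\epsilon}{|J|}\le4\tau .$$
The same bound holds for the rewards. So $g$ is a $4\tau$-reduction. By (E1), $(i^\star,g)$ passes at tolerance $5\tau$ on every stage. □

### 6.2 The committee represents the population

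**Lemma 6.** *With probability at least $1-\delta/2$, the following holds at every step of every stage. If there is an alarm, no label is held by more than $0.9$ of the population. If there is none, at least $0.6$ of the population hold $\hat u_t$.*

*Proof.* Consider an auxiliary agent which, at depth 0, applies $\hat\pi$ to the most common label in the whole population. Otherwise it follows Algorithm 1. Its committee affects the history only through the answers of the threshold test.

Condition on the past at the moment a committee is drawn. Changing one member changes each statistic by at most 1. The hypothesis on $m$ ensures $b\ge1$. By Fact 1 and the choice of $b$ and $\sigma$, for small $c_0$, the history during this committee's tenure is a $(1/180,e^{-\Lambda})$-private function of the committee.

For a fixed time $t$ and label $u$, the set of experts with $e_t=u$ is a function of that history. We take the set to be empty if the tenure has already ended. Since $\bar m$ is at least a large multiple of $\Lambda$, Fact 2 applies. It shows that the shares of $u$ in the committee and in the population differ by at most $0.1$, except with probability $180e^{-\Lambda}$.

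Also $|\zeta_t|+|\zeta|\le6\sigma\Lambda=\bar m/20$, except with probability $2e^{-\Lambda}$. By a union bound, all these inequalities hold, for all committees, times and labels, with probability at least $1-\delta/2$.

On this event, an alarm implies that no label has a committee share above $0.8$. The absence of an alarm implies that $\hat u_t$ has a committee share above $0.7$. This proves both claims for the auxiliary agent.

It also shows that $\hat u_t$ is the population's most common label whenever $d_t=0$. Run both agents with the same randomness. On this event they take the same actions, by induction on $t$, so the claims hold for Algorithm 1. □

### 6.3 Regret analysis

We now also assume the event of Lemma 6.

**Lemma 7.** *Every completed stage removes more than $1/40$ of the population.*

*Proof.* Suppose that at least $39/40$ of the population pass. We show that neither stopping condition can hold.

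*Alarms.* At an alarm, two independent uniform members of the population disagree with probability at least $0.1$. So they disagree and both pass with probability at least $0.05$. After $21H$ alarms, some pair of passing experts would disagree on more than $H$ steps of depth $S-1$. This contradicts Lemma 3.

*Rewards.* Let the stage have $n$ steps, and fix a passing expert $e$. By Lemma 3 and (E3), each passing expert disagrees with $e$ on at most $2(H+\Lambda)/\epsilon$ steps.

If $d_t=0$ and $e_t\ne\hat u_t$, then at least half of the population both pass and disagree with $e$ at time $t$. So there are at most $4(H+\Lambda)/\epsilon$ such steps. By (E3), at most $S(21H+2\epsilon n+\Lambda)$ steps have positive depth. The number $n'$ of steps with $a_t\ne\hat\pi(e_t)$ is therefore $O(\epsilon n+H/\epsilon)$.

By (3) and $\hat\rho\le1$, every step satisfies
$$\hat\rho\le\hat r(e_t,a_t)+\sum_u\hat p(u|e_t,a_t)\hat V(u)-\hat V(e_t)+(D+1)\,\mathbb I\{a_t\ne\hat\pi(e_t)\}.$$

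Sum this over the stage. Apply (2) to the at most $SA$ nonempty cells with $e'=e$ and $k=0$, writing $\hat V=\int_0^D\mathbb I\{\hat V>z\}\,dz$. The terms $\hat V(e_{t+1})-\hat V(e_t)$ telescope, and we get
$$\sum_t(\hat\rho-r_t)\le D+(D+1)\big(5\tau n+SA\Lambda/\epsilon+n'\big)\le C_4\epsilon n+C_4H/\epsilon$$
for large $C_4$. So the reward condition has not been met either. □

### 6.4 Summary

The population starts with at most $NS^S$ experts. By Lemmas 5 and 7, there are at most $1+40\ln(NS^S)\le\Lambda$ stages.

Each stage draws at most $1+21H/b$ committees. For a constant $C'$ depending only on $S,A,D$, the number of loads is thus at most
$$\Lambda\bar m\Big(1+\frac{21H}b\Big)\le\frac m2+\frac{C'L^6\epsilon^{-S}}m\le M.$$
So the loads do not run out.

By the stopping rule, a stage of length $n$ satisfies $\sum_t(\hat\rho-r_t)\le C_4\epsilon n+C_4H/\epsilon+1$. Add the exploration phase and the idle steps, and apply Lemma 4. With probability at least $1-\delta$,
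$$\Delta(T)\le T_0+1+\Lambda\Big(\frac{C_4H}\epsilon+2\Big)+\big(C_4+(D+1)C_1+1\big)\epsilon T\le C\epsilon T+CL^2\epsilon^{-(S+1)}.\qquad\square$$

## 7 Outlook

For $S\ge3$, the exponents $S-1$ and $S$ differ by one. Algorithm 1 explores for only $S-1$ steps after an alarm, and longer experiments might close this gap.

Our upper bound needs $T$ and $D$ in advance, its constants are exponential in $S$ and $D$, and we have not made it computationally efficient. It also leaves open the optimal rate for working sets of constant size. The lower bound covers that case, and it holds even when the agent knows every parameter.

## References

[BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016. Full version: arXiv:1511.02513.

[BT09] P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *UAI*, 2009.

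[BTT18] R. Bassily, O. Thakkar, and A. Thakurta. Model-agnostic private learning. In *NeurIPS*, 2018.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[DR14] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[GDG03] R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147, 2003.

[HKM+20] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. In *NeurIPS*, 2020.

[HU14] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *FOCS*, 2014.

[Hut09] M. Hutter. Feature reinforcement learning: Part I. Unstructured MDPs. *Journal of Artificial General Intelligence*, 1, 2009.

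[JOA10] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 2010.

[Lat15] T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

[MMR11] O.-A. Maillard, R. Munos, and D. Ryabko. Selecting the state-representation in reinforcement learning. In *NIPS*, 2011.

[MNOR13] O.-A. Maillard, P. Nguyen, R. Ortner, and D. Ryabko. Optimal regret bounds for selecting the state representation in reinforcement learning. In *ICML*, 2013.

[NMRO13] P. Nguyen, O.-A. Maillard, D. Ryabko, and R. Ortner. Competing with an infinite set of models in reinforcement learning. In *AISTATS*, 2013.

[OMR14] R. Ortner, O.-A. Maillard, and D. Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. In *ALT*, 2014.

[OPF+19] R. Ortner, M. Pirotta, R. Fruit, A. Lazaric, and O.-A. Maillard. Regret bounds for learning state representations in reinforcement learning. In *NeurIPS*, 2019.

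[Pag54] E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.

[PR23] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023.

[SU15] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *COLT*, 2015.

[Tar08] G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.

[XJ21] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

[ZZC26] G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
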